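# Minimax Theorems for Robust System Level Synthesis with Limited Memory or Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the $\mathcal L_1$ robust performance bound of System Level Synthesis (SLS) improves if the model error is revealed before the controller is designed. For linear controllers with limited memory or communication, we show that in the worst case it does not. For a finite-dimensional discrete-time plant with norm-bounded causal linear uncertainty of any prescribed sparsity pattern, we construct a single perturbation on which the best time-varying controller with sublinearly growing memory does exactly as well as the best robust time-invariant controller. For an infinite spatially invariant chain with unstructured uncertainty, a memoryless perturbation does the same against all controllers whose nominal responses spread at finite speed. Neither restriction on the controller can be dropped. For unrestricted linear controllers and unstructured uncertainty, we find the exact distance from a chain to the nearest unstabilizable plant, and we give two-sided bounds for finite-dimensional plants.

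## 1 Introduction

A robust controller has to serve every plant in an uncertainty set, and its loss of performance is usually blamed on not knowing which plant is present. Matni and Sarma [8] provide the means to test this explanation. They extend SLS [14] to plants described by bounded causal operators on $\ell_\infty$, which characterizes what can be achieved when the model error $\Delta$ is known. They also show that, when only $\|\Delta\|\le\varepsilon$ is known, a time-invariant response $\Phi$ has robust performance better than $\gamma$ exactly when
$$\|Q\Phi\|+\gamma\varepsilon\|\Phi\|<\gamma. \tag{1.1}$$
How much better is the first design than the second, at the worst plant in the ball? The closed-loop gain is not concave in $\Delta$, so the usual minimax theorems do not apply.

The necessity proofs of $\ell_\infty$ robust control [5, 7] fix a controller and then build a perturbation from its response. Shamma and Dahleh [13] showed that time-varying linear controllers do not improve unstructured robust stabilization, again with the perturbation chosen second. Gain scheduling [10] reveals the current value of an uncertain parameter. Blanchini [3] proved that this does not help state-feedback stabilization for a class of continuous-time systems, but there the future of the parameter remains hidden. For constant perturbations the order of play matters: a compact set of stabilizable plants need not admit a common linear controller [12]. The classical distance to uncontrollability [6, 9] also concerns constant perturbations. We know of no earlier result in which a perturbation announced in advance attains the $\mathcal L_1$ robust optimum.

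We construct such perturbations. They exploit the fact that a signal can be replayed any number of times at no cost in $\ell_\infty$-induced norm. All controllers below are linear. Our results are:

- **A minimax theorem for finite-dimensional plants** and controllers with sublinear memory, a class containing every finite-order time-varying controller. It allows sparse uncertainty, output feedback, and locality and delay constraints on the nominal response. Up to scale, the perturbation depends only on the dimensions and the sparsity pattern.
- **A minimax theorem for infinite spatially invariant chains** with unstructured uncertainty and nominal responses of finite speed. Here (1.1) is necessary even against one known memoryless perturbation.
- **The stabilizability threshold for unrestricted controllers** under unstructured uncertainty, exact for chains and bracketed for finite-dimensional plants.

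Section 2 fixes notation, and Section 3 develops the combinatorial tool. Sections 4, 5 and 6 prove the three results. Section 7 gives examples, and Section 8 concludes.

## 2 Notation and Preliminaries

We identify an operator $X$ with its block matrix $X(t,s)$. It is *causal* if $X(t,s)=0$ for $s>t$, and *strictly causal* if this also holds for $s=t$. We write $|X|$ for the vector of absolute row sums and $\|X\|$ for their supremum, which is the $\ell_\infty$-induced norm. Compression to an interval of times respects products of causal operators.

Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times p}$ and $y_t=(x_t,u_t)$. The uncertain plant of [8] is
$$x_{t+1}=Ax_t+Bu_t+v_t,\qquad v=w+\Delta y,\qquad x_0=0, \tag{2.1}$$
with $\Delta=[\Delta_A,\Delta_B]$ causal. Given a *pattern* $\mathcal N_1,\dots,\mathcal N_n\subseteq\{1,\dots,n+p\}$, let $\mathcal D_\varepsilon$ be the set of causal $\Delta$ with $\|\Delta\|\le\varepsilon$ and $\Delta(t,s)_{ji}=0$ for $i\notin\mathcal N_j$. The uncertainty is *unstructured* if each $\mathcal N_j$ is the full index set. Maxima over empty sets are zero.

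A *controller* is any causal linear map $u=Kx$, bounded or not. It has a *nominal response* $\Phi:v\mapsto y$ and an *actual response* $\Theta:w\mapsto y$, both strictly causal. With $(Zy)_t=x_{t+1}-Ax_t-Bu_t$, they satisfy
$$Z\Phi=I,\qquad (Z-\Delta)\Theta=I,\qquad \Theta=\Phi(I+\Delta\Theta)=(I+\Theta\Delta)\Phi. \tag{2.2}$$
Conversely, every strictly causal solution of either of the first two equations comes from a controller, which recovers the past disturbances and applies the $u$-rows of the solution [8, Section 3]. We call the plant *stabilizable* if some $\Theta$ is bounded. For a cost matrix $Q$, applied at each time, we set
$$J(K,\Delta)=\|Q\Theta\|\ \text{ if }\|\Theta\|<\infty,\qquad J(K,\Delta)=\infty\ \text{ otherwise}.$$

A *shift-invariant constraint* $\mathcal S$ is a family of affine equations on $\Phi$, each involving finitely many entries and imposed together with all its forward time shifts. The family may be empty. Locality, delay and finite impulse response constraints have this form.

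So does output feedback from a measurement $C_yx$. Let $R:v\mapsto x$ be the open-loop map. Then $\Phi_u=(I-KRB)^{-1}KR$, so $K$ ignores a vector $h$ at time $s\ge1$ exactly when $(\Phi_u(t,s-1)-\Phi_u(t,s)A)h=0$ for all $t$. We impose this for all $h\in\ker C_y$.

**Definition 2.1.** A controller has *sublinear memory* if the Hankel blocks $H_t=(\Phi(t',s))_{t'\ge t>s}$ of its nominal response can be written as $H_t=F_t+E_t$, with $\operatorname{rank}F_t=o(t)$ and $\|E_t\|\to0$.

A time-varying controller with $m(t)$ states at time $t$ has $\operatorname{rank}H_t\le n+m(t)$, so it qualifies if $m(t)=o(t)$. So does any controller with a bounded time-invariant $\Phi$: let $F_t$ consist of the last $\lceil\sqrt t\rceil$ block columns. Every controller satisfies $\operatorname{rank}H_t\le nt$.

Among the controllers whose nominal response satisfies $\mathcal S$, let $\mathcal K_{\rm sub}$ be those with sublinear memory and $\mathcal K_{\rm TI}$ the time-invariant ones.

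## 3 Replay Circuits

A controller that knows which signals the perturbation will read can try to keep those signals small. We prevent this by reading every combination of signals, each in a separate experiment.

A *cell type* consists of finite sets $\mathcal I$ of inputs and $\mathcal O$ of outputs, together with a set $\mathcal N(c)\subseteq\mathcal O$ for each $c\in\mathcal I$. A *circuit* is a finite list of cells of this type. Each input $c$ of each cell is either unwired, or wired to one output $o\in\mathcal N(c)$ of an earlier cell. An output may feed many inputs. The wiring is recorded by a $0$–$1$ matrix $D$ from all outputs to all inputs, and $\|D\|\le1$.

A subscript $a$ selects the rows belonging to cell $a$. For $\varepsilon>0$ and $b\in\mathbb R^{\mathcal O}_+$, define
$$\Sigma(b)=\operatorname{diag}\Big(1+\varepsilon\max_{o\in\mathcal N(c)}b_o\Big)_{c\in\mathcal I}.$$

**Proposition 3.1.** *For every cell type and all $C,\delta>0$ there is a circuit with the following property. Let $\varepsilon>0$, and let $G$ be any matrix from all inputs to all outputs with $\|G\|\le C$. Then there are a cell $a$, a vector $b\in[0,\|G\|]^{\mathcal O}$, and a matrix $W$ from $\mathbb R^{\mathcal I}$ to all inputs, with $\|W\|\le1$, such that*
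$$X:=(GW)_a\quad\text{and}\quad V:=\big((I+\varepsilon DG)W\big)_a$$
*satisfy*
$$|X|\le b,\qquad \|V-\Sigma(b)\|\le\varepsilon\delta. \tag{3.1}$$

*Proof.* Put $\eta=\delta/3$, and choose integers $M\ge|\mathcal I|^2C/\eta$ and $k\ge|\mathcal O|C/\eta$. Partition $[0,C]^{\mathcal O}$ into finitely many boxes of side at most $\eta$. Choose $L$ so large that among any $L$ points, some $|\mathcal I|M$ lie in one box.

Let $\mathcal G_0$ be one unwired cell. Let $\mathcal G_{l+1}$ consist of $L$ disjoint copies of $\mathcal G_l$, called its *children*, followed by $L$ new cells for each admissible way of wiring one cell to outputs in the children. We show that $\mathcal G_k$ works.

For a subcircuit $\mathcal H$ occurring in this recursion, set
$$b(\mathcal H)_o=\max_{a\in\mathcal H}\ \sum_{e\text{ an input of }\mathcal H}|G((a,o),e)|.$$
These numbers lie in $[0,\|G\|]$ and do not increase on passing to a child. For each $\mathcal H$ with children, select $|\mathcal I|M$ children whose vectors lie in one box.

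Descend from $\mathcal G_k$ through selected children. The sum of the coordinates falls by at most $|\mathcal O|C$ in $k$ steps, so in some step it falls by at most $\eta$. Let $\mathcal H$ be the parent at that step, and put $b=b(\mathcal H)$. Every selected child $\mathcal H'$ of $\mathcal H$ then satisfies, coordinatewise,
$$b-2\eta\le b(\mathcal H')\le b. \tag{3.2}$$

Divide these children into $|\mathcal I|$ groups of size $M$, one for each $c\in\mathcal I$. Draw $\mathcal H_c$ uniformly from group $c$, independently for different $c$. If $\mathcal N(c)\neq\emptyset$, let $o_c$ maximize $b_o$ over $\mathcal N(c)$, and let $g_c$ be a row of $G$, determined by $\mathcal H_c$, that attains $b(\mathcal H_c)_{o_c}$. Finally, draw $a$ uniformly from the $L$ new cells of $\mathcal H$ that wire each such $c$ to the output of row $g_c$.

The row $g_c$ has $\ell_1$ mass at most $C$. Its expected mass on the inputs of $\mathcal H_{c'}$, for $c'\ne c$, is therefore at most $C/M$. The same bound holds for its expected mass on the inputs of $a$. Fix an outcome in which all these masses together sum to at most $|\mathcal I|^2C/M\le\eta$.

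Let column $c$ of $W$ contain a $1$ at input $c$ of cell $a$, the signs of $g_c$ on the inputs of $\mathcal H_c$ (if $g_c$ is defined), and zeros elsewhere. The columns have disjoint supports among the inputs of $\mathcal H$. Hence $\|W\|\le1$ and $|X|\le b$.

Moreover, $W_a=I$. Row $c$ of $(DGW)_a$ is zero if $\mathcal N(c)=\emptyset$, and is $g_cW$ otherwise. In $\ell_1$ norm, $g_cW$ is within $\eta$ of $b(\mathcal H_c)_{o_c}e_c^\top$. By (3.2) it is within $3\eta$ of $b_{o_c}e_c^\top$, which proves (3.1). ∎

The random selection above is a finite form of Rosenthal's disjointification argument [11]. We also need the fact that a bounded matrix of low rank has few large diagonal blocks.

**Lemma 3.2.** *If $F$ is a finite $N\times N$ block matrix, then $\sum_\nu\|F_{\nu\nu}\|\le\operatorname{rank}(F)\,\|F\|$.*

*Proof.* Let row $i_\nu$ of $F_{\nu\nu}$ attain its norm. Let $U_\nu$ have the signs of that row as its column $i_\nu$, and zeros elsewhere. Then $U=\operatorname{diag}(U_\nu)$ satisfies $\|U\|\le1$ and $\operatorname{tr}(FU)=\sum_\nu\|F_{\nu\nu}\|$. The matrix $FU$ has at most $\operatorname{rank}F$ nonzero eigenvalues, each of modulus at most $\|F\|$. ∎

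## 4 Robust Performance under Known Model Error

### 4.1 The Perturbation

For $T\ge1$, let a cell be a window of $T$ consecutive times. Its inputs and outputs are the coordinates of $v$ and $y$ in the window. Input $(s,j)$ may be wired to any output $(t,i)$ with $i\in\mathcal N_j$. Let *circuit $T$* be given by Proposition 3.1 for this type, with $C=T$ and $\delta=1/T$.

Divide time into consecutive *epochs*, labelled by positive integers so that every label occurs infinitely often. Consider an epoch with label $T$ that starts at time $\tau$, and let $h$ be the number of cells of circuit $T$. The epoch holds $N=\tau+1$ interleaved copies of this circuit. It consists of $h$ consecutive *rounds* of $N$ windows each, and window $\nu$ of round $a$ is cell $a$ of copy $\nu$.

Let $D^\star$ act as the wiring matrix on each copy in each epoch. Every wire leads to a later round, so $D^\star$ is strictly causal and belongs to $\mathcal D_1$. It depends only on $n$, $p$ and the pattern. Set $\Delta^\star=\varepsilon D^\star$.

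### 4.2 The Minimax Theorem

**Theorem 4.1.** *For all $A$, $B$, $Q$, every shift-invariant constraint $\mathcal S$, and every $\varepsilon>0$,*
$$\inf_{K\in\mathcal K_{\rm sub}}J(K,\Delta^\star)\;=\;\inf_{K\in\mathcal K_{\rm TI}}\ \sup_{\Delta\in\mathcal D_\varepsilon}J(K,\Delta)\;=:\;\gamma_\star\in[0,\infty]. \tag{4.1}$$
*For unstructured uncertainty,*
$$\gamma_\star=\inf\frac{\|Q\Phi\|}{1-\varepsilon\|\Phi\|}, \tag{4.2}$$
*taken over time-invariant nominal responses that satisfy $\mathcal S$ and $\varepsilon\|\Phi\|<1$.*

*For any pattern, if $Q$ has full column rank and $\gamma_\star<\infty$, then some $K_\star\in\mathcal K_{\rm TI}$ forms a saddle point with $\Delta^\star$:*
$$J(K_\star,\Delta)\le J(K_\star,\Delta^\star)\le J(K,\Delta^\star)\qquad\text{for all }\Delta\in\mathcal D_\varepsilon,\ K\in\mathcal K_{\rm sub}.$$

*Proof.* A time-invariant controller with finite robust cost has bounded $\Phi$, so it belongs to $\mathcal K_{\rm sub}$. This gives "$\le$" in (4.1).

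For the converse, take $K\in\mathcal K_{\rm sub}$ with $\gamma=J(K,\Delta^\star)<\infty$, and put $C=\|\Theta\|$. We construct a time-invariant controller whose cost is at most $\gamma$ on all of $\mathcal D_\varepsilon$.

*Step 1: in some copy, the controller carries almost nothing between cells.* Fix $T\ge C$, and compress all operators to an epoch with label $T$. In this step, $o(\cdot)$ refers to later and later epochs with this label, so that $N\to\infty$ while $h$ stays fixed.

The compression of $\Delta^\star$ to a round is zero. By (2.2), $\Phi$ and $\Theta$ therefore have the same compression to each round. Let $\Phi^0$ be the block diagonal part of $\Phi$ with respect to rounds, so that $\|\Phi^0\|\le C$. Since $(\Delta^\star\Phi^0)^h=0$, the operator
$$\Theta^0=\Phi^0\sum_{l<h}(\Delta^\star\Phi^0)^l$$
satisfies $\Theta^0=\Phi^0(I+\Delta^\star\Theta^0)$, and its norm is bounded independently of $N$. Together with (2.2), this gives
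$$\Theta-\Theta^0=(I+\Theta\Delta^\star)(\Phi-\Phi^0)(I+\Delta^\star\Theta^0).$$

Apart from zero columns, the rows of $\Phi-\Phi^0$ in a given round form a submatrix of $H_t$, where $t$ is the start of that round. Here $N-1\le t\le(hT+1)N$. Hence $\Phi-\Phi^0$ is a matrix of rank $o(N)$ plus a matrix of norm $o(1)$. By the last identity, the same is true of $\Theta-\Theta^0$. Its low-rank part is bounded, because $\Theta-\Theta^0$ is bounded.

Now group the indices by copies. Lemma 3.2 provides a copy $\nu$ with $\|\Theta_{\nu\nu}-\Theta^0_{\nu\nu}\|=o(1)$.

The copies appear in the same order in every round. With respect to copies, $\Phi^0$ is therefore block lower triangular, while $\Delta^\star$ is block diagonal. It follows that
$$\Theta^0_{\nu\nu}=\operatorname{diag}(P_1,\dots,P_h)\,(I+\varepsilon D\,\Theta^0_{\nu\nu}),$$
where $D$ is the wiring of circuit $T$ and $P_a$ is the compression of $\Phi$ to cell $a$ of copy $\nu$. Note that $\|P_a\|\le C$. In a sufficiently late epoch, $G=\Theta_{\nu\nu}$ thus satisfies
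$$\|G-\operatorname{diag}(P_a)(I+\varepsilon DG)\|\le1/T,\qquad\|G\|\le C,\qquad\|QG\|\le\gamma. \tag{4.3}$$

*Step 2: one window is robust.* Apply Proposition 3.1 to $G$, and write $P=P_a$ for the cell it provides. By (3.1) and (4.3),
$$\|X-P\Sigma(b)\|\le(1+\varepsilon C)/T,\qquad |X|\le b,\qquad\|QX\|\le\gamma.$$
Put $\beta_i=\max_tb_{(t,i)}\le C$. The entry of $\Sigma(b)$ at input $(s,j)$ is
$$\sigma_j=1+\varepsilon\max_{i\in\mathcal N_j}\beta_i,$$
which does not depend on $s$. Hence, for every time $t$ in the window and all rows $i,l$,
$$\sum_{s,j}|P(t,s)_{ij}|\,\sigma_j\le\beta_i+O(1/T),\qquad\sum_{s,j}|(QP(t,s))_{lj}|\,\sigma_j\le\gamma+O(1/T). \tag{4.4}$$
The implied constants depend only on $C$, $\varepsilon$ and $Q$.

*Step 3: averaging.* As in [13], we average over time shifts. Define
$$\bar\Phi^T_k=\frac1T\sum_sP(s+k,s),$$
summing over those $s$ for which both times lie in the window. Let $T\to\infty$ along a subsequence on which $\beta$ and every $\bar\Phi_k^T$ converge. Keep the names $\beta,\sigma$ for the limits, and let $\Phi^\circ_k=\lim\bar\Phi^T_k$.

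Fix one of the equations in $\mathcal S$ or in $Z\Phi=I$. The window contains $T-O(1)$ of its shifts, and the entries of $P$ are bounded by $C$. Averaging these shifts shows that $\bar\Phi^T$ satisfies the equation up to $O(1/T)$. Thus $\Phi^\circ$ is the nominal response of some $K^\circ\in\mathcal K_{\rm TI}$. Averaging (4.4) over $t$ and applying Fatou's lemma gives
$$\sum_{k,j}|(\Phi^\circ_k)_{ij}|\,\sigma_j\le\beta_i,\qquad\sum_{k,j}|(Q\Phi^\circ_k)_{lj}|\,\sigma_j\le\gamma. \tag{4.5}$$

Run $K^\circ$ with any $\Delta\in\mathcal D_\varepsilon$ and any $\|w\|_\infty\le1$. If $|v_{s,j}|\le\sigma_j$ for all $s<t$ and all $j$, then (4.5) gives $|y_{s,i}|\le\beta_i$ for all $s\le t$ and all $i$. This in turn gives $|v_{t,j}|\le\sigma_j$. By induction these bounds hold at all times, and (4.5) yields $J(K^\circ,\Delta)\le\gamma$. This proves (4.1).

*Step 4: the remaining claims.* In the unstructured case, every $\sigma_j$ equals $\sigma=1+\varepsilon\max_i\beta_i$. Then (4.5) gives $1-\varepsilon\|\Phi^\circ\|\ge1/\sigma$ and $\|Q\Phi^\circ\|\le\gamma/\sigma$, so the ratio in (4.2) is at most $\gamma$. Conversely, the Neumann series for $\Theta$ bounds the robust cost by that ratio. This proves (4.2).

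Finally, suppose that $Q$ has full column rank and $\gamma_\star<\infty$. A minimizing sequence of time-invariant responses is then bounded, so a subsequence converges entrywise to the response of some $K_\star\in\mathcal K_{\rm TI}$. For fixed $\Delta$, each entry of $\Theta$ is a polynomial in finitely many entries of $\Phi$. Fatou's lemma gives $J(K_\star,\Delta)\le\gamma_\star$ for every $\Delta\in\mathcal D_\varepsilon$, and (4.1) gives the saddle point. ∎

**Remark 1.** Against controllers of a fixed order $m$, finitely many wires suffice. Let $Q$ have full column rank and fix $\gamma<\gamma_\star$, so that $J\le\gamma$ implies a fixed bound $C$. By Step 3, there is a $T\ge C$ for which no window of an admissible response satisfies (4.4). In Step 1 the rank is now at most $h(n+m)$, with no error term. A single epoch with $N$ proportional to $n+m$ therefore forces $J>\gamma$.

## 5 Large-Scale Distributed Control

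In a network, the cells can be separated in space instead of time. The perturbation then needs no memory, and the controller may have any amount.

A *chain* has sites $\xi\in\mathbb Z$, each with $n$ states and $p$ inputs. The matrices $A$ and $B$ are banded and block Toeplitz, the same matrix $Q$ acts at each site, and $\Delta$ is unstructured. Operators are matrices indexed by times and sites. An operator is *invariant* if its blocks depend only on the lag $k=t-s$ and the spatial offset $d$.

In this section, $\mathcal S$ is an invariant support constraint on $\Phi$ that allows only entries with $k\ge1$ and $|d|\le ck$, for some finite speed $c$. Locality constraints and finite-speed delay constraints are examples.

For $r\ge1$, let $\|X\|_r$ be the norm of the operator with blocks $r^{s-t}X(t,s)$. A *two-sided response* is an invariant operator $\Psi$ on the time axis $\mathbb Z$, not necessarily causal, with $Z\Psi=I$.

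A cell is now a box consisting of $T$ consecutive sites and the times $0,\dots,T-1$. An input may be wired to any output with the same time. For each $T$, take the circuit of Proposition 3.1 with $C=T$ and $\delta=1/T$. Place all these circuits along the chain, with each cell of circuit $T$ at distance more than $T^2$ from every other cell. Let $\Delta^\dagger$ be $\varepsilon$ times the combined wiring matrix. It is memoryless, and $\|\Delta^\dagger\|\le\varepsilon$.

**Proposition 5.1.** *Let $\Theta$ be bounded and strictly causal, with $(Z-\Delta^\dagger)\Theta=I$. For every $r\ge1$ there are a two-sided response $\Psi$ and a number $\beta\in[0,\|\Theta\|]$ such that*
$$(1+\varepsilon\beta)\|\Psi\|_r\le\beta,\qquad(1+\varepsilon\beta)\|Q\Psi\|_r\le\|Q\Theta\|. \tag{5.1}$$
*If $\Theta$ comes from a controller whose nominal response satisfies $\mathcal S$, then $\Psi$ satisfies $\mathcal S$.*

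*Proof.* Let $C=\|\Theta\|$ and $T\ge C$. Apply Proposition 3.1 to the submatrix $G$ of $\Theta$ belonging to circuit $T$. Let $\beta_t$ be the largest coordinate of $b$ at time $t$. Then $\Sigma(b)$ equals $1+\varepsilon\beta_s$ on the inputs at time $s$.

Extend $X$ and $V$ by zero rows outside the box of cell $a$. Since $Z\Theta W=(I+\Delta^\dagger\Theta)W$, we have $ZX=V$, except in the rows at time $T-1$ and the rows within a bounded distance of the two spatial ends. There is no exception at time $-1$, because $x_0=0$. The entries in the exceptional rows are bounded independently of $T$.

Let $\pi_s$ be the probability weights on $\{0,\dots,T-1\}$ proportional to $r^{-s}$, and define
$$\bar X(k,d)=\frac1T\sum_{(s,\xi)\in\text{box}}\pi_s\,X\big((s+k,\xi+d),(s,\xi)\big).$$
This averaging commutes with left multiplication by $Z$ and by $Q$. Since $r^{-k}\pi_s=\pi_{s+k}$ whenever both times are in the box,
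$$\|\bar X\|_r\le\sum_t\pi_t\beta_t,\qquad\|Q\bar X\|_r\le\|Q\Theta\|.$$

For fixed $(k,d)$ the exceptional rows carry weight $O(1/T)$, because $\pi_{T-1}\le1/T$. With (3.1), this gives, entrywise,
$$Z\bar X=\Big(1+\varepsilon\sum_s\pi_s\beta_s\Big)I+O(1/T).$$
Pass to a subsequence on which $\bar X$ converges entrywise and $\sum_s\pi_s\beta_s\to\beta$. Dividing the limit by $1+\varepsilon\beta$ gives $\Psi$, and Fatou's lemma gives (5.1).

Now suppose that $\Phi$ satisfies $\mathcal S$, and take $T\ge\max(c,2\varepsilon)$ as well. If $w$ is supported on cells, then so is $v$. Because of the spacing, the outputs in a cell of circuit $T$ then depend only on the values of $v$ in that cell. Thus $X=PV$, where $P$ is the submatrix of $\Phi$ belonging to cell $a$.

By (3.1), $\|V^{-1}\|\le2$. Hence $\|P\|\le2C$ and $\|X-P\Sigma(b)\|\le2C\varepsilon/T$. The matrix $P\Sigma(b)$ obeys the support constraint, so $\Psi$ does too. ∎

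Spatial averaging appears in [2], and absorbing disturbance amplitudes into the response is a device used in [4].

**Theorem 5.2.** *Consider a chain and a finite-speed support constraint $\mathcal S$. The infimum of $J(K,\Delta^\dagger)$ over all controllers whose nominal response satisfies $\mathcal S$ equals the optimal robust performance of invariant controllers satisfying $\mathcal S$, against all causal $\Delta$ with $\|\Delta\|\le\varepsilon$. Both are given by (4.2), taken over invariant responses.*

*Proof.* The Neumann series bounds the robust cost by the ratio in (4.2). Conversely, suppose that $J(K,\Delta^\dagger)<\infty$, and apply Proposition 5.1 with $r=1$. The response $\Psi$ satisfies $\mathcal S$, so it is strictly causal. By (5.1), $1-\varepsilon\|\Psi\|\ge1/(1+\varepsilon\beta)$. Its ratio in (4.2) is therefore at most $J(K,\Delta^\dagger)$. ∎

## 6 Unrestricted Controllers

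A controller with unlimited memory and communication can anticipate replayed signals. Its limits are set by two-sided responses. For a chain or a finite-dimensional plant, define
$$\mu(r)=\inf\{\|\Psi\|_r:\Psi\text{ a two-sided response}\},\qquad\bar\mu=\sup_{r\ge1}\mu(r),$$
where "invariant" means time-invariant in the finite-dimensional case. Each $\mu(r)$ is the value of an infinite linear program.

**Theorem 6.1.** *Let the uncertainty be unstructured, and let $\varepsilon>0$.*

1. *If $\varepsilon\bar\mu<1$, then the plant is stabilizable for every causal $\Delta$ with $\|\Delta\|\le\varepsilon$.*
2. *For a chain, if $\varepsilon\bar\mu\ge1$, then the plant with $\Delta=\Delta^\dagger$ is not stabilizable.*
3. *For a finite-dimensional plant, if $\varepsilon\mu(1)\ge1$, then the plant with $\Delta=\Delta^\star$ is not stabilizable.*

*Thus the distance to the nearest plant that no linear controller stabilizes is exactly $1/\bar\mu$ for a chain. For a finite-dimensional plant it lies in $[1/\bar\mu,\,1/\mu(1)]$.*

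*Proof.* For part 2, suppose that a bounded $\Theta$ exists, with norm $C$. Then (5.1) gives $\bar\mu\le C/(1+\varepsilon C)<1/\varepsilon$.

For part 3, repeat the first part of the proof of Proposition 5.1 with $r=1$ and no spatial index, using one copy of circuit $T$ from Section 4.1. Now $\Sigma(b)=(1+\varepsilon\max b)I$, and $\|X\|\le\max b$. The exceptional rows lie at the two ends of the window and carry weight $O(1/T)$. We obtain $\mu(1)\le C/(1+\varepsilon C)<1/\varepsilon$.

For part 1, we continue a right inverse in $r$, in the spirit of Allan's theorem on holomorphic one-sided inverses [1]. Extend $\Delta$ by zero to the time axis $\mathbb Z$, and put $Z_\Delta=Z-\Delta$. The norms $\|\cdot\|_r$ are submultiplicative. They are nonincreasing in $r$ on causal operators, and nondecreasing on operators supported on $s\ge t$. In particular, $\|\Delta\|_r\le\varepsilon$ and $\|Z_\Delta\|_r<\infty$.

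Call $r\ge1$ *good* if $Z_\Delta$ has a strictly causal right inverse with finite $r$-norm. Every number above a good one is good. Taking $u=0$ shows that every $r\geq 1$ exceeding $\|A\|+\varepsilon$ is good. Let $r_*$ be the infimum of the good numbers. It suffices to show that $1$ is good, because the restriction of the corresponding right inverse to nonnegative times is a bounded $\Theta$.

Since $\varepsilon\mu(r_*)<1$, truncating a two-sided response to finitely many lags gives an invariant $\Psi'$ with
$$\|I-Z\Psi'\|_r+\varepsilon\|\Psi'\|_r<1$$
at $r=r_*$. By continuity, this inequality holds on an interval $[r_0,r_2]$ with $r_2>r_*$. We take $1\le r_0<r_*$ if $r_*>1$, and $r_0=1$ otherwise. The series
$$Y=\Psi'\sum_{l\ge0}(I-Z_\Delta\Psi')^l$$
converges in both the $r_0$-norm and the $r_2$-norm, and $Z_\Delta Y=I$.

Choose $r_1\in(r_*,r_2)$. It is good, with a right inverse $\Theta$. Let $\Theta_\ell$ be the truncation of $\Theta$ to lags at most $\ell$, and put
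$$E=I-Z_\Delta\Theta_\ell=Z_\Delta(\Theta-\Theta_\ell).$$
Both $\Theta_\ell$ and $E$ have finite $r_0$-norm, and $\|E\|_{r_2}=O((r_1/r_2)^\ell)$. Hence $U=\Theta_\ell+YE$ is a right inverse of $Z_\Delta$ with finite $r_0$-norm.

Split $U=U_++U_-$, where $U_+$ is the strictly causal part. Only $YE$ contributes to $U_-$, so
$$\|U_-\|_{r_0}\le\|U_-\|_{r_2}\le\|Y\|_{r_2}\|E\|_{r_2}\longrightarrow0\qquad(\ell\to\infty).$$
The operator $Z_\Delta U_-=I-Z_\Delta U_+$ is causal, and its $r_0$-norm is less than one for large $\ell$. Therefore
$$U_+\sum_{l\ge0}(Z_\Delta U_-)^l$$
is a strictly causal right inverse with finite $r_0$-norm. So $r_0$ is good, which forces $r_0=r_*=1$. ∎

## 7 Examples

Consider a chain of scalar subsystems with $B=I$, where $A$ is nonnegative with row sums $a>0$. Summing the entries of $Z\Psi=I$ with weights $r^{-k}$ gives
$$(r-a)\psi_x-\psi_u=1,\qquad|\psi_x|\le\|\Psi_x\|_r,\quad|\psi_u|\le\|\Psi_u\|_r. \tag{7.1}$$

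**Restricted controllers.** A bounded invariant nominal response has $\|\Phi_x\|\ge1$. If $a>1$, then (7.1) at $r=a$ and strict causality also give $\|\Phi_u\|\ge a$. The deadbeat response $\Phi_x=z^{-1}I$, $\Phi_u=-z^{-1}A$ has norm $\max(1,a)$. So if $\mathcal S$ allows this response, a controller satisfying $\mathcal S$ can stabilize the plant with $\Delta^\dagger$ exactly when $\varepsilon<\min(1,1/a)$.

**Unrestricted controllers.** By (7.1), $\mu(r)\ge1/(1+|r-a|)$. For $a\ge1$, the response $\Psi=(0,-I)$ then shows that $\bar\mu=1$. For $a\le1$, put $\lambda=1/(2-a)$. The response
$$\Psi_x=\lambda z^{-1}I,\qquad\Psi_u=(\lambda-1)I-\lambda z^{-1}A$$
shows that $\bar\mu=\lambda$. The distance to unstabilizability is therefore $\max(1,2-a)$. It exceeds the restricted threshold whenever $a\ne1$, so the finite-speed hypothesis of Theorem 5.2 cannot be dropped.

**Sharpness of the memory hypothesis.** The same calculations apply to the scalar plant $A=a>1$, $B=1$. For $1/a\le\varepsilon<1$, the plant with $\Delta^\star$ is stabilizable by Theorem 6.1. By Theorem 4.1, no controller with sublinear memory stabilizes it. Thus Theorem 4.1 fails if $o(t)$ is replaced by $O(t)$ in Definition 2.1.

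**The chain of [8].** That experiment has $a=1/2$, $Q=\operatorname{diag}(1,5)$ and $\varepsilon=0.55$. Write $\chi=\|\Phi_x\|\ge1$. By (7.1) at $r=1$, the ratio in (4.2) is at least
$$\frac{5(1-\chi/2)}{1-0.55\chi}\ge\frac{50}{9},$$
and the deadbeat response attains this value. It is close to the value $5.57$ computed in [8] for 50 nodes. On the infinite chain, no controller with a finite-speed nominal response does better than $50/9$ against $\Delta^\dagger$, even if it is designed with full knowledge of $\Delta^\dagger$.

## 8 Conclusion and Future Work

For linear controllers with sublinear memory, and for finite-speed linear controllers on a chain, the optimal $\mathcal L_1$ robust performance is the optimal performance of one known plant in the uncertainty set. In these settings, identifying the model error perfectly would not improve the worst-case guarantee. Unrestricted linear controllers can benefit from this knowledge, and on a chain their stabilizability threshold is $1/\bar\mu$.

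Several questions remain open. Our circuits are very large, and we do not know the smallest perturbation that comes within a given tolerance of $\gamma_\star$. The perturbation $\Delta^\star$ respects any prescribed topology but has unbounded memory, whereas $\Delta^\dagger$ is memoryless but has unbounded range, so uncertainty that is both local and memoryless is not covered. For finite-dimensional plants, Theorem 6.1 determines the distance to unstabilizability only when $\bar\mu=\mu(1)$.

## References

[1] G. R. Allan. On one-sided inverses in Banach algebras of holomorphic vector-valued functions. *Journal of the London Mathematical Society*, 42, 1967.

[2] B. Bamieh, F. Paganini, and M. A. Dahleh. Distributed control of spatially invariant systems. *IEEE Transactions on Automatic Control*, 47(7), 2002.

[3] F. Blanchini. The gain scheduling and the robust state feedback stabilization problems. *IEEE Transactions on Automatic Control*, 45(11), 2000.

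[4] S. Chen, V. M. Preciado, M. Morari, and N. Matni. Robust model predictive control with polytopic model uncertainty through System Level Synthesis. *Automatica*, 162, 2024.

[5] M. A. Dahleh and Y. Ohta. A necessary and sufficient condition for robust BIBO stability. *Systems & Control Letters*, 11, 1988.

[6] R. Eising. Between controllable and uncontrollable. *Systems & Control Letters*, 4, 1984.

[7] M. Khammash and J. B. Pearson. Performance robustness of discrete-time systems with structured uncertainty. *IEEE Transactions on Automatic Control*, 36(4), 1991.

[8] N. Matni and A. A. Sarma. Robust performance guarantees for System Level Synthesis. arXiv:1909.10092, 2019.

[9] V. Noferini and F. Poloni. Matrix nearness problems revisited. arXiv:2610.40313, 2026.

[10] A. Packard. Gain scheduling via linear fractional transformations. *Systems & Control Letters*, 22, 1994.

[11] H. P. Rosenthal. On relatively disjoint families of measures, with some applications to Banach space theory. *Studia Mathematica*, 37, 1970.

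[12] A. Shakouri, M. Heidema, and H. J. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

[13] J. S. Shamma and M. A. Dahleh. Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization. *IEEE Transactions on Automatic Control*, 36(7), 1991.

[14] Y.-S. Wang, N. Matni, and J. C. Doyle. A system level approach to controller synthesis. *IEEE Transactions on Automatic Control*, 64(10), 2019.
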